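# When do nonlinearities preserve time-vertex stationarity? A rigidity theorem for bounded-degree graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks on which graphs joint time-vertex stationarity survives a nonlinearity. We consider infinite connected graphs with bounded degrees and bounded positive weights, and the class of jointly stationary processes whose spectral density is continuous (alternatively, bounded and continuous almost everywhere). Suppose that one non-affine function of polynomial growth, applied entrywise, maps the Gaussian processes of this class into the class. We prove that the graph is then quasi-isometric to the line or to the 3-regular tree. Both cases occur, and no symmetry of the graph is assumed. As a consequence, on growing finite meshes with bounded degrees and comparable weights, every such function produces processes that no uniformly bounded and Lipschitz jointly stationary model approximates. The theorem also extends the tree structure of infinite distance-regular graphs, due to Macpherson and Ivanov, from polynomial to continuous spectral calculus.

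**Keywords:** stationarity, time-vertex processes, graph signal processing, association schemes, quasi-trees

## 1 Introduction

One reason that stationarity is a credible hypothesis for time series is that it is hard to destroy. A stationary Gaussian series remains stationary after it is rectified, quantized or passed through a saturating sensor. The hypothesis therefore does not depend on the scale in which the data are recorded.

On a graph, wide-sense stationarity is defined by asking that the covariance be a function of the Laplacian [2, 3, 4]. Loukas and Perraudin [1] extended this definition to processes evolving in time. They showed that their *joint stationarity* is preserved by linear filters, and that a Lipschitz joint power spectral density (JPSD) can be estimated from very few realizations. They also applied the model to data that no linear filter generates, including a simulated epidemic.

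Yet the definition itself is justified only by linear filtering. Does it describe statistical homogeneity, as it does in time, or only a linear mechanism? The simplest test is to apply the same nonlinear function at every vertex. Irregular graphs fail this test because the variance differs between vertices. One might hope that enough symmetry, or a careful choice of weights, would repair this. For infinite graphs of bounded degree and continuous spectral densities, we show that nothing can, unless the graph has the large-scale shape of a tree.

### 1.1 Contributions

Our main result is Theorem 1. It concerns infinite connected graphs with bounded degrees and weights, and JPSDs that are continuous or, alternatively, bounded and continuous almost everywhere. If a single nonlinearity preserves the joint stationarity of Gaussian processes, then the graph is quasi-isometric to the line or to the 3-regular tree. Since both types occur, this classifies such graphs up to quasi-isometry.

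The proof has two parts. We first show that, because frequency on a graph is a single real variable, the local behavior of a minimal positive eigenfunction is determined by its eigenvalue (Section 4). We then show that this uniqueness rules out large detours (Section 5).

Two consequences follow. Stationarity on the product of an infinite graph with the time axis is preserved by no nonlinearity, whereas joint stationarity on a regular tree is preserved by all of them (Corollary 1). On finite meshes with bounded degrees and comparable weights, uniformly smooth stationary models leave an error that does not vanish as the graph grows (Theorem 2).

### 1.2 Related work

*Processes on graphs.* The preservation results of [1, 2, 4] concern linear filters. On regular trees, invariant covariances depend only on distance, which makes them accessible to spectral methods; see [5]. For dense random couplings, Clark [6] derives by a cavity argument that a nonlinear network has nearly the covariance of a linear one. We study the opposite regime of bounded degree.

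*Algebraic combinatorics.* Finite graphs whose adjacency algebra is closed under the entrywise product generate association schemes [7]. For an infinite graph, closure of the *polynomial* filters amounts to distance-regularity. Macpherson [8] showed that infinite locally finite distance-transitive graphs are trees of cliques, and Ivanov [9] extended this to distance-regular graphs. These are the closest results that we know. They are exact, but rely on distance being the only invariant of a pair of vertices, which fails under our hypothesis. Lemma 7(a) adapts the monotonicity of intersection numbers used in that theory.

*Positive eigenfunctions.* The idea that commutativity makes minimal eigenfunctions homogeneous goes back to Choquet and Deny [10] and Furstenberg [11]. Monod [12] obtains a related decomposition for all Gelfand pairs. We use this idea without a group action.

## 2 Preliminaries

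**General notation.** Let $\mathcal G$ be a connected undirected graph on a finite or countable set $\mathcal V$, with degrees at most $d_{\max}$ and bounded positive weights. We write $d(x,y)$ for the hop distance, $z\sim x$ for adjacency and $o$ for a fixed vertex. The combinatorial Laplacian is $L$, and we fix $\Lambda>\|L\|$. Matrices carry the operator norm on $\ell^2(\mathcal V)$, and $j$ is the imaginary unit.

The entrywise product $\circ$ satisfies Schur's inequalities. We have $\|F\circ F'\|\le\|F\|\|F'\|$, and $\|F\circ F'\|\le v\|F'\|$ if $F$ is positive semidefinite with diagonal at most $v$.

**Joint time-vertex stationarity.** Let $\mathcal C$ be one of two classes of real functions on $[0,\Lambda]$: the continuous functions, or the bounded Borel functions that are continuous almost everywhere. The second contains ideal band-pass responses. The *graph filters*
$$\mathcal F=\{f(L):f\in\mathcal C\}$$
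form a commutative algebra of symmetric matrices. It is norm closed, being the self-adjoint part of a homomorphic image of a C\*-algebra.

**Definition 1** (after Definition 1 and Theorem 1 of [1]). A real process $X$ on $\mathcal V\times\mathbb Z_T$ is *jointly wide-sense stationary* (JWSS) if

- (a) its mean is constant, and
- (b) each covariance block $\Sigma_{t_1,t_2}$ lies in $\mathcal F$ and depends only on $t_1-t_2$.

Equivalently, the covariance is a joint filter whose JPSD $h(\lambda,\omega)$ lies in $\mathcal C$ for every $\omega$.

**Large-scale geometry.** A map between graphs is a *quasi-isometry* if it preserves hop distances up to fixed multiplicative and additive constants, and every vertex of the target is within bounded distance of its image.

A vertex $p$ has a *$\Delta$-detour* if it lies on a shortest path whose endpoints are also joined by a path staying at distance more than $\Delta$ from $p$. By Manning's bottleneck criterion [13, Theorem 4.6], a graph that has no $\Delta$-detours for some $\Delta$ is quasi-isometric to a tree.

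## 3 Joint Stationarity under Nonlinearities

### 3.1 Definition and main result

**Definition 2.** A *nonlinearity* is a Borel function $\sigma:\mathbb R\to\mathbb R$ of at most polynomial growth that is not almost everywhere affine. It *preserves joint stationarity* on $\mathcal G$ if the entrywise image $\sigma(X)$ is JWSS for every Gaussian JWSS process $X$.

This property depends neither on $\sigma$ nor on $T$.

**Proposition 1.** *A nonlinearity preserves joint stationarity on $\mathcal G$ if and only if $\mathcal F$ is closed under $\circ$.*

(This proof and the other routine proofs are in the appendix.) The difficulty is to determine what this algebraic condition says about the graph.

**Theorem 1.** *Let $\mathcal G$ be infinite and connected, with bounded degrees and bounded positive weights, and let $\mathcal C$ be either class above. Suppose that some nonlinearity preserves joint stationarity on $\mathcal G$. Then*

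- *(a) there is a $\Delta$ such that no vertex has a $\Delta$-detour, and*
- *(b) $\mathcal G$ is quasi-isometric to the line or to the 3-regular tree.*

*On the line and on every regular tree, with unit weights, every nonlinearity preserves joint stationarity.*

The last assertion is elementary. On these graphs the entries of a filter depend only on distance, and each distance matrix is a polynomial in $L$. The entrywise product of two filters has summable rows, so it is a norm limit of combinations of distance matrices. Proposition 1 then applies.

### 3.2 Relations to classical definitions

*Distance-regular graphs.* The hypothesis of Theorem 1 is strictly weaker than distance-regularity. The Cartesian product of the line with $K_5$ has the disjoint spectral bands $[0,4]$ and $[5,9]$. Its filters are therefore the matrices $F_1\otimes I+F_2\otimes(\mathbf 1\mathbf 1^\top-I)$, where $F_1,F_2$ are filters of the line. These are closed under $\circ$, although the graph is not distance-regular. On the other hand, conclusion (b) is not sufficient, as an irregular tree shows.

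*Definitions based on the product graph.* In [1], joint stationarity is preferred to stationarity on a product graph because it is more expressive. Theorem 1 gives a second reason.

**Corollary 1.** *Let $\mathcal G$ be infinite. No nonlinearity preserves stationarity (Definition 2 with $T=1$) on the Cartesian product of $\mathcal G$ with the time axis $\mathbb Z$.*

*Proof.* Take a time segment of length $2\Delta+2$ centered at $p$. Its endpoints are also joined by moving to distance $\Delta+1$ in $\mathcal G$, crossing in time and moving back. Thus there are $\Delta$-detours for every $\Delta$. ∎

## 4 Positive Eigenfunctions

In Sections 4 and 5, $\mathcal G$ is infinite and $\mathcal F$ is closed under $\circ$. Put $A=\Lambda I-L$ and $\rho=\|A\|\le\Lambda$. The entries of $A$ are positive on the edges and the diagonal, and zero elsewhere. Let $\mathcal H\subset\mathcal F$ be the algebra of filters whose entries vanish beyond some finite distance.

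### 4.1 Classes of pairs

**Lemma 1** (compare the finite case [7]). *The set $\mathcal V\times\mathcal V$ has a partition into symmetric sets, called classes, whose 0/1 matrices form a basis of $\mathcal H$. The diagonal is a class, $d$ is constant on each class, and there are finitely many classes at each distance. For a class $R$, the set $R(x)=\{z:(x,z)\in R\}$ has a size $n_R\geq 1$ independent of $x$.*

We identify each class with its matrix. A function of pairs is *radial* if it is constant on classes. A *chain* is any finite sequence of vertices. Its *steps* are its consecutive pairs, which need not be edges.

The entry $(RS)(x,y)$ counts the vertices $z$ with $(x,z)\in R$ and $(z,y)\in S$. Since $RS=SR\in\mathcal H$, we obtain two properties.

- **(P1)** For radial $F$, the multiset $\{F(z,y):z\in R(x)\}$ depends only on the class of $(x,y)$, and it equals $\{F(x,z):z\in R(y)\}$.
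- **(P2)** Whether $x$ and $y$ are joined by a chain with steps in prescribed classes depends only on the class of $(x,y)$. It does not depend on the order of the prescribed classes.

A *positive character* is a multiplicative linear functional $\chi$ on $\mathcal H$ with $\chi(R)>0$ for every class. Define its kernel by $\varphi(x,y)=\chi(R)/n_R$ for $(x,y)\in R$. Then
$$\sum_{z\in R(y)}\varphi(x,z)=\chi(R)\,\varphi(x,y).\tag{1}$$
Indeed, both sides are radial, and both sum to $\chi(SR)$ over $y\in S(x)$.

### 4.2 Harmonic functions

Call $B\in\mathcal H$ *admissible* if its entries are nonnegative, it is positive on the edges, and $\|B\|<1$. Its Green kernel $G_B=\sum_{k\ge0}B^k$ is positive and radial. Since $B$ has finitely many distinct entries, every $f>0$ with $Bf\le f$ satisfies the Harnack inequality
$$f(z)\le C_B^{\,d(x,z)}f(x).\tag{2}$$
This applies in particular to $G_B(\cdot,y)$.

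We call $f$ *$B$-harmonic* if $f>0$ and $Bf=f$. It is *minimal* if every $B$-harmonic function bounded by a multiple of $f$ is proportional to $f$.

**Lemma 2.** *Let $B$ be admissible.*

- *(a) The $B$-harmonic functions with $f(o)=1$ form a nonempty set, which is the pointwise closed convex hull of its minimal members.*
- *(b) Each minimal $f$ has a positive character $\chi$ such that $Ff=\chi(F)f$ for all $F\in\mathcal H$.*
- *(c) Let $\mathcal R$ be a finite union of classes. Suppose that $f(z)\le Mf(x)$ for all $(x,z)\in\mathcal R$ and all $B$-harmonic $f$. For each $n$, let $x_0,\dots,x_n$ be a chain with steps in $\mathcal R$ and $d(x_i,x_n)\ge c(n-i)$, where $c>0$ is fixed. Then $\liminf_n G_B(x_0,x_n)^{1/n}\ge1/M$.*

For $B$-harmonic $f$, the *$f$-walk* $(Y_n)$ has transition probabilities $B(y,y')f(y')/f(y)$. We use the Doob–Hunt convergence theorem [14, Chapter 7] in the following form. For the $f$-walk started at $x$, the ratio $G_B(z,Y_n)/G_B(x,Y_n)$ converges almost surely for every $z$. If $f$ is minimal, the limit is $f(z)/f(x)$.

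### 4.3 Minimal eigenfunctions look the same everywhere

Fix $\mu>\rho$ and write $G=G_{A/\mu}$. Let $u$ be minimal for $A/\mu$, with character $\chi$ and kernel $\varphi$. By (1), $\varphi(o,\cdot)$ is harmonic. Let $(Y_n)$ be its walk started at $o$.

**Lemma 3.** *There are deterministic positive numbers $a_z,b_z$ such that, for every class $R$, almost surely as multisets,*
$$\Big\{\Big(\frac{G(z,Y_n)}{G(o,Y_n)},\frac{\varphi(z,Y_n)}{\varphi(o,Y_n)}\Big):z\in R(o)\Big\}\longrightarrow\{(a_z,b_z):z\in R(o)\}.\tag{3}$$
*Moreover, for every vertex $x$,*
$$\{u(z)/u(x):z\in R(x)\}=\{a_z:z\in R(o)\}.\tag{4}$$
*In particular, the multiset in (4) depends only on $\chi$ and $R$.*

*Proof.* By (2), both ratios in (3) are bounded above and away from zero. The first converges by the Doob–Hunt theorem, and the second is a martingale by (1). By (P1), the multiset in (3) is a function of the class of $(o,Y_n)$, and these classes form a Markov chain. To see that the limit is deterministic, it suffices to show that the bounded harmonic functions of this chain are constant.

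For bounded radial $f$, set
$$P_Rf(o,y)=\sum_{y'\in R(y)}\frac{\varphi(o,y')f(o,y')}{\chi(R)\varphi(o,y)}.$$
These Markov operators preserve radial functions and commute with the transition operator $P$ of the chain. Also $P^k\ge\alpha P_R$ for $k=d(R)$ and some $\alpha>0$.

Suppose $Pf=f$, and put $g=P_Rf-f$ and $M=\sup g$. The function $M-g$ is nonnegative and $P$-invariant, so $P_R^i(M-g)\le\alpha^{-i}(M-g)$. Sum over $0\le i<m$ and evaluate at points where $g$ approaches $M$. This gives $mM\le2\|f\|_\infty$ for every $m$, so $M\le0$. The same argument for $-f$ gives $P_Rf=f$. At $y=o$, this says that $f$ takes the same value on $R$ as on the diagonal. This proves (3).

For (4), run the $u$-walk from $x$. The probability that its first $n$ positions lie in $R_1(x),\dots,R_n(x)$ is $\mu^{-n}\chi(F_n)$, where $F_0=I$ and $F_i=(F_{i-1}A)\circ R_i\in\mathcal H$. By (1), the same formula holds for $(Y_n)$ and the base point $o$. The two sequences of classes thus have the same law, and hence the same limiting multiset of Green ratios. For the $u$-walk, the Doob–Hunt theorem identifies this limit as the left side of (4). ∎

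### 4.4 One frequency variable gives uniqueness

The next lemma uses that each class is a function of $A$, and not only that the classes commute. We join $\chi$ to the spectrum of $A$ by an analytic curve.

**Lemma 4.** *For each $\mu>\rho$, all minimal $(A/\mu)$-harmonic functions have the same character $\chi_\mu$. Consequently, every $f>0$ with $Af=\mu f$ satisfies $Ff=\chi_\mu(F)f$ for all $F\in\mathcal H$.*

*Proof.* Keep the notation of Lemma 3. For $s\in\mathbb C$ and $F\in\mathcal H$, define
$$\chi^s(F)=\sum_zF(o,z)\,a_z^{1/2+s}\,b_z^{1/2-s}.$$
By (4), $\chi^{1/2}=\chi$.

*Step 1: imaginary $s$ gives approximate eigenvalues.* Fix $\theta\in\mathbb R$. For $0<\varepsilon<1$, consider the radial kernel
$$\Psi=e^{-\varepsilon d}\,G^{1/2+j\theta}\varphi^{1/2-j\theta},$$
where all operations are entrywise, and put $\psi=\Psi(o,\cdot)$. Since $\mathbf P(Y_n=y)=\mu^{-n}A^n(o,y)\varphi(o,y)$, we have
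$$|\psi(y)|^2=e^{-2\varepsilon d(o,y)}\sum_n\mathbf P(Y_n=y).$$
Now $A^n(o,y)\le\rho^n$, while $\varphi$ and the sizes of balls grow at most exponentially. Hence $\mathbf P(d(o,Y_n)\le cn)\le e^{-cn}$ for some $c>0$, and so $\psi\in\ell^2$. Since $d(o,Y_n)\le n$, we also have $\|\psi\|^2\ge1/(2\varepsilon)$.

By (P1), (2) and (3),
$$(F\psi)(y)=\sum_zF(o,z)\Psi(z,y)=\psi(y)\big(\chi^{j\theta}(F)+\eta(y)+O(\varepsilon)\big).$$
Here $\eta$ is bounded and independent of $\varepsilon$, and $\eta(Y_n)\to0$ almost surely. Therefore
$$\|\eta\psi\|^2\le\sum_n\big(e^{-2\varepsilon cn}\,\mathbf E|\eta(Y_n)|^2+Ce^{-cn}\big)=o(1/\varepsilon).$$
It follows that, for every $F\in\mathcal H$,
$$\|F\psi-\chi^{j\theta}(F)\psi\|=o(\|\psi\|)\quad\text{as }\varepsilon\to0.\tag{5}$$

Thus $\chi^{j\theta}$ is real and multiplicative, and $\chi^{j\theta}(A)$ lies in the spectrum of $A$. Write $F=f(A)$ with $f\in\mathcal C$. By (5), the spectral measure of $A$ at $\psi/\|\psi\|$ concentrates at $\chi^{j\theta}(A)$. Hence
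$$\chi^{j\theta}(F)=f\big(\chi^{j\theta}(A)\big)\quad\text{whenever $f$ is continuous at }\chi^{j\theta}(A).\tag{6}$$

The functional $\chi^0$ is a positive character. By (1), $A$ has a positive eigenfunction with eigenvalue $\chi^0(A)$, so the Schur test gives $\rho\le\chi^0(A)$. As $\chi^0(A)$ is in the spectrum, it equals $\rho$.

*Step 2: analytic continuation.* Since $\chi^{j\theta}(F)$ is real for all $\theta$, the function $\chi^s(F)$ is even in $s$. Thus $\chi^s(F)=\Phi_F(s^2)$ for the entire function
$$\Phi_F(\zeta)=\sum_zF(o,z)\sqrt{a_zb_z}\,\cosh\big(\sqrt\zeta\,\log(a_z/b_z)\big).$$
We have $\Phi_A(0)=\rho<\mu=\Phi_A(1/4)$, so $\Phi_A$ is not constant. Its form then shows that it is unbounded and has positive derivative on $[0,\infty)$. It therefore has a real-analytic inverse on $(\rho-\delta,\infty)$ for some $\delta>0$.

The function $\Phi_F(\Phi_A^{-1}(\cdot))$ is real-analytic on this interval and takes the value $\chi(F)$ at $\mu$. By (6), it equals $f$ almost everywhere on $(\rho-\delta,\rho)$. The functions obtained in this way from two minimal harmonic functions therefore agree on an interval to the left of $\rho$, and hence at $\mu$. This proves the first claim. The second follows from Lemma 2(a). ∎

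## 5 Recovery of the Tree Structure

### 5.1 A distance built from an eigenfunction

Fix $\mu>\Lambda$ and a minimal $(A/\mu)$-harmonic function $u$. The *height* $\beta=\log u$ is not constant, because $A\mathbf 1=\Lambda\mathbf 1$. By (4), the number
$$\ell(R)=\max_{z\in R(x)}\big(\beta(z)-\beta(x)\big)$$
does not depend on $x$. We regard $\ell$ as a radial function. It is symmetric, vanishes on the diagonal, and satisfies $|\beta(y)-\beta(x)|\le\ell(x,y)$.

Call $(x,y)$ *aligned* if $\beta(y)-\beta(x)=\ell(x,y)$. Every class contains an aligned pair. The inequality $\ell(x,y)\le\ell(x,z)+\ell(z,y)$ is immediate for aligned $(x,y)$, and (P2) extends it to all triples.

Let $J$ be the set of increments of $\beta$ along oriented edges. It is finite and symmetric about zero. Put $\ell_*=\max J>0$. By (4), every increment in $J$ occurs at every vertex.

**Lemma 5.** *Let $f$ be a positive eigenfunction of $A$.*

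- *(a) If its eigenvalue is $\mu$, then $f(z)\le e^{\ell(x,z)}f(x)$ for all $x,z$.*
- *(b) If its eigenvalue exceeds $\mu$, there is a $\tau\ge1$ such that $e^{\tau\ell(R)}f\le Rf\le n_Re^{\tau\ell(R)}f$ for all classes $R$.*

*Proof.* By Lemmas 3 and 4, every minimal $(A/\mu)$-harmonic function has the same multisets (4) as $u$. Lemma 2(a) then gives (a).

By (4), $u^\tau$ is an eigenfunction of every class $R$, with eigenvalue between $e^{\tau\ell(R)}$ and $n_Re^{\tau\ell(R)}$. Its eigenvalue for $A$ is continuous in $\tau$, equals $\mu$ at $\tau=1$, and tends to infinity. Choose $\tau$ to match the eigenvalue of $f$, and apply Lemma 4. ∎

### 5.2 Good classes

Define the *slack* of a pair by
$$\operatorname{sl}(x,y)=\sum_{z\sim x}\Big[\big(\beta(z)-\beta(x)\big)-\big(\ell(x,y)-\ell(z,y)\big)\Big].\tag{7}$$
It is radial by (4) and (P1). For an aligned pair every summand is nonnegative, since $\ell(z,y)\ge\beta(y)-\beta(z)$. Hence the slack is always nonnegative.

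Call a pair, or its class, *good* if its slack is zero. In an aligned good pair every summand vanishes. Taking the neighbor with increment $\ell_*$ shows that
$$\ell(x,y)\ge\ell_*\quad\text{for every good pair.}\tag{8}$$

**Lemma 6.** *There is a good class.*

*Proof.* Let $\gamma>0$ be less than half of the smallest gap in $J$. If $\operatorname{sl}(x,y)<\gamma$, then each difference $\ell(x,y)-\ell(z,y)$ with $z\sim x$ has the form $t-e$, where $t\in J$ and $0\le e<\gamma$. This is clear for aligned pairs, and follows for the others from (P1).

Suppose that $\operatorname{sl}(z,y)<\gamma$ for $z=x$ and for all $z\sim x$. Then each such difference $t-e$ has a negative of the same form $t'-e'$. Thus $t+t'=e+e'\in[0,2\gamma)$. Since $-t'\in J$, this forces $e=0$. All the differences therefore lie in $J$. For an aligned pair in the class of $(x,y)$, each summand of (7) is then a difference of two elements of $J$ and lies in $[0,\gamma)$. So it vanishes, and $(x,y)$ is good.

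Assume now that no class is good. Then for every $(x,y)$, some $z$ with $d(x,z)\le1$ has $\operatorname{sl}(z,y)\ge\gamma$. Let $E(x,y)=e^{-\ell(x,y)}$. Evaluating on aligned pairs gives
$$\frac{(AE)(x,y)}{E(x,y)}=\sum_zA(x,z)e^{\ell(x,y)-\ell(z,y)}\le\sum_zA(x,z)e^{\beta(z)-\beta(x)}=\mu.$$
The left side is radial, so this bound holds for all pairs. When $\operatorname{sl}(x,y)\ge\gamma$, one summand of (7) is at least $\gamma/d_{\max}$, and the bound improves by a fixed amount.

The positive entries of $A$ are bounded below, and $E(z,y)\ge e^{-\ell_*}E(x,y)$ for $z\sim x$. Applying $A$ twice therefore gives $A^2E\le\nu^2E$ entrywise, for some $\nu<\mu$. As $E\ge I$ entrywise, we get $A^n\le C\nu^nE$. Summing over $n\geq d(x,y)$ yields
$$G_{A/\mu}(x,y)\le C'(\nu/\mu)^{d(x,y)}e^{-\ell(x,y)}.$$

Take a path $x_0,x_1,\dots$ along which $\beta$ increases by $\ell_*$ at each edge. Then $d(x_i,x_n)=n-i$ and $\ell(x_0,x_n)=n\ell_*$. The last bound gives $\limsup G_{A/\mu}(x_0,x_n)^{1/n}<e^{-\ell_*}$. This contradicts Lemmas 2(c) and 5(a). ∎

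Fix a good class $Q$ and put $r=d(Q)$. By (8), $\ell(Q)>0$ and $r\ge1$.

Call a chain *straight* if $\ell(x_0,x_n)=\sum_i\ell(x_{i-1},x_i)$. Subsequences of straight chains are straight. By (P2), the classes of the steps of a straight chain can be reordered while keeping its endpoints. Let $\kappa(x,y)$ be the largest number of $Q$-steps in a straight chain from $x$ to $y$.

**Lemma 7.**

- *(a) If $x,p,y$ is straight and $(x,p)$ is good, then $(x,y)$ is good, and $z,p,y$ is straight for every $z\sim x$.*
- *(b) If $\kappa(x,y)\ge1$, then $(x,y)$ is good. For all $x,y,z$, we have $\kappa(z,y)\ge\kappa(x,y)-d(x,z)$.*
- *(c) A chain of $Q$-steps is straight if each of its segments of at most $r+1$ steps is straight.*

*Proof.* (a) The triangle inequality gives
$$\ell(x,y)-\ell(z,y)\ge\ell(x,p)-\ell(z,p),$$
with equality exactly when $z,p,y$ is straight. Summing over $z\sim x$ gives $0\le\operatorname{sl}(x,y)\le\operatorname{sl}(x,p)=0$. Hence equality holds for every $z\sim x$.

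(b) Suppose $\kappa(x,y)\ge1$, and reorder an optimal chain so that it begins with a $Q$-step $(x,p)$. By (a), $(x,y)$ is good, and replacing $x$ by a neighbor leaves the chain straight. This loses at most one $Q$-step. Iterating along a shortest path from $x$ to $z$ proves the inequality.

(c) We use induction on the number $n>r+1$ of steps. The chain $x_1,\dots,x_n$ is straight by induction. With $p=x_{r+1}$, we have $\kappa(x_1,p)\ge r$. Move from $x_1$ to $x_0$ along $r$ edges. By (b), the current vertex forms a good pair with $p$ before each move. Applying (a) at each move shows that $x_0,p,x_n$ is straight. The segments before and after $p$ are straight, so the whole chain is. ∎

### 5.3 All distant pairs are good

**Lemma 8.** *There is a constant $C_1$ with the following property. For all $x,y$, some straight chain consisting only of $Q$-steps starts within distance $C_1$ of $x$ and ends at $y$.*

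*Proof.* Let $\mathcal S$ consist of $Q$ and the classes of edges. Give $Q$ the cost $c_Q=\ell(Q)$, and give every other $S\in\mathcal S$ the cost $c_S=\ell(S)+1$. Let $w(x,y)$ be the least total cost of a chain from $x$ to $y$ with steps in $\mathcal S$. This is a radial metric, comparable to $d$, and $w\ge\ell$.

Call a class *defective* if $w(R)>\ell(R)$. Call a chain with arbitrary steps *$w$-straight* if $w$ is additive along it.

*Step 1: each defective class occurs boundedly often in $w$-straight chains.* Let $R$ be a non-diagonal class that occurs arbitrarily often. By (P2), for every $n$ there is a $w$-straight chain $x_0,\dots,x_n$ consisting only of $R$-steps. For $s\ge0$, put
$$B=c_0\sum_{S\in\mathcal S}e^{-sc_S}S,\qquad c_0=\Big(2\sum_{S\in\mathcal S}n_S\Big)^{-1}.$$
This matrix is admissible, and $B^k(x,y)\le2^{-k}e^{-sw(x,y)}$. Hence
$$G_B(x_0,x_n)\le2e^{-snw(R)}.\tag{9}$$

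Let $f$ be a minimal $B$-harmonic function. By Lemma 2(b), it is an eigenfunction of $A$. If its eigenvalue is at most $\mu$, then (2) for $A/\mu$ bounds its ratios across $R$ independently of $s$. Otherwise, Lemma 5(b) gives
$$e^{\tau\ell(Q)}f\le Qf\le c_0^{-1}e^{s\ell(Q)}f,$$
so that $\tau\le s+\log(1/c_0)/\ell(Q)$. In both cases,
$$f(z)\le Ce^{s\ell(R)}f(x)\quad\text{for }(x,z)\in R,$$
with $C$ independent of $s$. By Lemma 2(a), this holds for all $B$-harmonic $f$. Comparing Lemma 2(c) with (9) gives $e^{sw(R)}\le Ce^{s\ell(R)}$. Letting $s\to\infty$ shows that $R$ is not defective.

*Step 2: moving the defects to one end.* Let $\mathcal D$ be the finite set of defective classes at distance at most $r(r+1)$. Among the $w$-straight chains from $x$ to $y$, choose one with the most steps in $\mathcal D$. By Step 1, this number is bounded independently of $x$ and $y$. Reorder the chain so that these steps come first. They end at a vertex $x_0$ with $d(x,x_0)\le C_1$, for a constant $C_1$.

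Let $x_0,\dots,x_n=y$ be a cheapest chain with steps in $\mathcal S$. No pair $(x_i,x_k)$ belongs to a class in $\mathcal D$, since that would give a $w$-straight chain from $x$ to $y$ with one more such step.

In particular, each step has a class $S$ with $c_S=w(S)=\ell(S)$, so $S=Q$. For the same reason, $\ell=w$ on the endpoints of each segment of at most $r+1$ steps. These segments are therefore straight, and Lemma 7(c) completes the proof. ∎

### 5.4 Proof of Theorem 1

By Proposition 1, the results of Sections 4 and 5 apply. Lemmas 8 and 7(b) give
$$\kappa(x,y)\ge\frac{d(x,y)-C_1}{r}-C_1.$$
Hence there is an $r_0$ such that all pairs at distance at least $r_0$ are good.

(a) Let $x,p,y$ be straight. We claim that every path from $x$ to $y$ comes within $r_0$ of $p$. Otherwise, Lemma 7(a) can be applied along the entire path, and it shows that $y,p,y$ is straight. This means $\ell(y,p)=0$, which contradicts (8).

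Now let $x,y$ be arbitrary, and let $x_0,\dots,x_n=y$ be the chain from Lemma 8. Extend any path from $x$ to $y$ by a shortest path from $x_0$ to $x$. The claim shows that the original path comes within $\Delta_0=r_0+C_1$ of every $x_i$.

On a shortest path from $x$ to $y$, we can therefore choose vertices $p_0=x,p_1,\dots,p_n=y$ with $d(p_i,x_i)\le\Delta_0$. (If $n=0$, then $d(x,y)\le C_1$ and the conclusion below is immediate.) Consecutive $p_i$ are at most $2\Delta_0+r$ apart. So every vertex of the shortest path is within $3\Delta_0+r$ of some $x_i$, and hence within $4\Delta_0+r$ of every path from $x$ to $y$. This proves (a).

(b) By Manning's criterion, $\mathcal G$ is quasi-isometric to a tree. Every vertex of $\mathcal G$ lies on a two-sided infinite geodesic, obtained by following the increments $\pm\ell_*$. Quasi-geodesics in a tree stay within bounded distance of geodesics. We may therefore replace the tree by the union $\mathcal T$ of its two-sided geodesics. The tree $\mathcal T$ has no leaves. Its degrees are bounded, since many branches at one vertex would give many distinct vertices in a ball of fixed radius in $\mathcal G$.

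If $\mathcal T$ has no branch vertex, it is the line. Otherwise, choose three vertices of $\mathcal G$ lying far out in three different branches. Each of their Gromov products $\frac12(d(x,y)+d(x,z)-d(y,z))$ is then large, because quasi-isometries between hyperbolic graphs preserve these products up to multiplicative and additive constants [15, Chapter 5].

By Lemma 1 and (P2), every vertex $x$ belongs to a triple with the same three distances. The image of that triple spans a nondegenerate tripod, whose center is at bounded distance from the image of $x$. Thus every vertex of $\mathcal T$ is within bounded distance of a branch vertex. A leafless tree of bounded degree with this property is quasi-isometric to the 3-regular tree [16]. ∎

## 6 Consequences for Finite Graphs

On finite graphs, some uniform regularity of the JPSD must be imposed. Consider the torus $\mathbb Z_p^2$ for a prime $p\ge11$. The only rational relation among $\cos(2\pi k/p)$, $0\le k<p/2$, involves all of them. Two frequencies therefore share an eigenvalue only if a symmetry of the square relates them. The filters are thus all matrices invariant under translations and these symmetries, and they are closed under $\circ$. The next result shows that the JPSDs arising in this way cannot all be uniformly smooth.

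Let $\mathcal G_n$ be finite connected graphs with $N_n$ vertices, uniformly bounded degrees, and weights in a fixed compact subset of $(0,\infty)$. Fix $\Lambda$ above the norms of their Laplacians.

Call the sequence *mesh-like* if there is an $\alpha>0$ with the following property. For every $\Delta$ there is an $r_\Delta$ such that, for all large $n$, at least $\alpha N_n$ vertices $p$ have a $\Delta$-detour whose two paths lie within distance $r_\Delta$ of $p$. Growing grids and tori of a fixed dimension at least two are mesh-like, whatever their weights.

**Theorem 2.** *Let $(\mathcal G_n)$ be mesh-like, let $\sigma$ be a nonlinearity, and let $T_n\ge1$ be arbitrary. There are $m\in\mathbb R$ and a polynomial $q>0$ on $[0,\Lambda]$ such that the following holds. If $X_n$ is Gaussian and JWSS with mean $m$ and JPSD $q(\lambda)$, then*
$$\limsup_{n\to\infty}\frac{\|\mathbf E\sigma(X_n)-m_n\mathbf 1\|_2^2+\|\operatorname{Cov}\sigma(X_n)-H_n\|_F^2}{N_nT_n}>0$$
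*for all constants $m_n$ and all joint filters $H_n$ whose responses are bounded and equicontinuous in $\lambda$, uniformly in $n$ and $\omega$.*

The single-realization estimator of [1] controls its bias through a Lipschitz bound on the JPSD. On mesh-like graphs, no uniformly bounded and Lipschitz model is asymptotically correct for all of these simple nonlinear processes.

## 7 Conclusion

For infinite graphs with bounded degrees and weights, and for spectral densities in the two classes considered, joint stationarity is compatible with nonlinear observation in exactly two large-scale geometries: the line and the regular tree. Elsewhere it can be a useful approximation, but statistical homogeneity does not imply it.

Two questions remain open. We have not treated spectral densities that are only measurable. Our proof also gives no bound on $\Delta$ in terms of the degree, and hence no list of the graphs up to isomorphism.

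## 8 Appendix: Deferred proofs

*Proof of Proposition 1.* Let $\xi$ be a standard Gaussian variable. For $v>0$, put $c_k(v)=\partial_m^k\,\mathbf E\sigma(m+\sqrt v\,\xi)$. By Mehler's formula, two jointly Gaussian variables with mean $m$, variance $v$ and covariance $t$ have images under $\sigma$ with covariance
$$\sum_{k\ge1}c_k(v)^2\,t^k/k!.\tag{10}$$
This series converges absolutely for $|t|\le v$.

Suppose that $\mathcal F$ is closed under $\circ$. For $F\in\mathcal F$, the diagonal matrix $I\circ F$ commutes with $L$, so it is scalar by connectedness. A Gaussian JWSS process therefore has constant variance $v$, which we may assume positive. Its image has constant mean and covariance $\sum_{k\ge1}c_k(v)^2\Sigma^{\circ k}/k!$. The series converges in norm, because $\|\Sigma^{\circ k}\|\le v^{k-1}\|\Sigma\|$. Its blocks lie in $\mathcal F$ and depend only on the time lag.

Conversely, suppose that $\sigma$ preserves joint stationarity. Since $\sigma$ is not affine, completeness of the Hermite polynomials gives an $m$ with $c_2(1)\ne0$. For $K\in\mathcal F$ and small $\varepsilon>0$, take an input with mean $m$ that is independent across time and has covariance $I+\varepsilon K$ at each time.

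The output mean at $x$ is $c_0(1+\varepsilon K(x,x))$. Since $c_0'(1)=c_2(1)/2\ne0$, the diagonal of $K$ must be a constant $k_0$. Put $K_0=K-k_0I$ and $v=1+\varepsilon k_0$. By (10), the equal-time covariance of the output is a multiple of $I$ plus
$$\varepsilon c_1(v)^2K_0+\tfrac12\varepsilon^2c_2(v)^2\,K_0\circ K_0+O(\varepsilon^3),$$
with the error measured in operator norm. As $\mathcal F$ is closed, it contains $K_0\circ K_0$, and hence $K\circ K$. Polarization finishes the proof.

When $\mathcal C$ is the continuous class, density shows that this argument needs only rational $\varepsilon$ and polynomials $K$ with rational coefficients. ∎

*Proof of Lemma 1.* As in the preceding proof, every filter has constant diagonal. Thus $\sum_yF(x,y)^2=F^2(x,x)$ does not depend on $x$, and a filter is determined by any one of its rows.

The space $\mathcal H_k$ of filters vanishing beyond distance $k$ is therefore finite-dimensional. It is an algebra of functions under $\circ$, so it is spanned by its minimal nonzero 0/1 matrices, which have disjoint supports. These supports cover all pairs at distance at most $k$, because $A^k$ is positive on those pairs. They remain minimal in $\mathcal H_{k+1}$. Taking them for all $k$ defines the classes, and shows that $d$ is radial. Finally, $\mathcal H_0=\mathbb RI$ and $|R(x)|=R^2(x,x)$. ∎

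*Proof of Lemma 2.* (a) If $d(o,y)\to\infty$, then by (2) a subsequence of $G_B(\cdot,y)/G_B(o,y)$ converges pointwise, and the limit is $B$-harmonic. By (2) again, the $B$-harmonic functions with $f(o)=1$ form a compact convex set. Its extreme points are its minimal members, so the Krein–Milman theorem applies.

(b) For a class $R$ at distance $k$, we have $R\le CB^k$ entrywise for some $C$. The function $Rf$ is $B$-harmonic, since $RB=BR$, and it is at most $Cf$. By minimality, $Rf=\chi(R)f$ with $\chi(R)>0$. The linear extension of $\chi$ is multiplicative.

(c) The quantity $\max\{G_B(z,y)/G_B(x,y):(x,z)\in\mathcal R\}$ is bounded by (2) and radial in $(x,y)$ by (P1). Taking $x=o$ and using the compactness in (a), its upper limit as $d(x,y)\to\infty$ is at most $M$.

For each $\varepsilon>0$, all but boundedly many of the ratios $G_B(x_{i+1},x_n)/G_B(x_i,x_n)$ are thus at most $M+\varepsilon$, and the others are bounded. Their product is $G_B(x_n,x_n)/G_B(x_0,x_n)\ge1/G_B(x_0,x_n)$. ∎

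*Proof of Theorem 2.* Take $m$ from the proof of Proposition 1. Suppose that the error can be made to tend to zero for every positive polynomial $q$ with rational coefficients. Keeping only the equal-time blocks reduces the problem to $T_n=1$, because averaging over $\omega$ preserves boundedness and equicontinuity.

By the Arzelà–Ascoli theorem and a diagonal argument, pass to a subsequence on which, for every such $q$, the constants converge to some $m_q$ and the responses converge uniformly to a continuous $h_q$. By compactness, we may also assume that $\mathcal G_n$, rooted at a uniform vertex, converges locally in law to a random rooted weighted graph [17].

For a Gaussian signal $X$ with mean $m$ and covariance $q(L)$, put
$$e_q(x)=|\mathbf E\sigma(X)(x)-m_q|^2+\big\|\big(\operatorname{Cov}\sigma(X)-h_q(L)\big)(x,\cdot)\big\|_2^2.$$
This is a bounded continuous function of the graph rooted at $x$. Indeed, the mean and covariance depend continuously on a ball of fixed radius, and $h_q$ is a uniform limit of polynomials.

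The average of $e_q$ over $\mathcal G_n$ tends to zero. Since degrees are bounded, so does the average of its sum over balls of any fixed radius. In the limit graph, $e_q$ therefore vanishes almost surely at every vertex and for every $q$.

By the last remark in the proof of Proposition 1, the continuous filters of the limit graph are almost surely closed under $\circ$. The limit graph is finite or satisfies Theorem 1(a), so its root has no $\Delta$-detour for some $\Delta$. But by the mesh-like assumption, for every $\Delta$ the root has a $\Delta$-detour with probability at least $\alpha$. These events decrease with $\Delta$, so they all hold simultaneously with probability at least $\alpha$. This is a contradiction. ∎
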